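# Coupling the number of clusters with independent trials under generalized gamma and related priors

Claude

*Autonomous unpublished manuscript*

**Summary.** Under a generalized gamma prior with index $\sigma\in(0,1)$, the number $K_n$ of clusters among $n$ draws is known to satisfy $K_n/n^\sigma\to S$ almost surely. We identify the law of the whole sequence $(K_n)$ up to mutual absolute continuity. The result holds for every homogeneous normalized random measure with independent increments whose Lévy intensity is infinite and has a density. For almost every value of the total mass, the conditional law of the indicators of new clusters is equivalent to that of explicit independent Bernoulli trials. The two sequences can be coupled so that they differ only finitely often, which gives a Brownian approximation of $K_n$ with a logarithmic error of optimal order. For Gibbs-type priors with $\sigma\in(0,1)$, given $S=s\in(0,\infty)$, the total variation distance between the indicators after step $m$ and explicit independent trials is asymptotic to $c_\sigma s\,m^{\sigma-1}$. No other independent trials achieve a smaller order.

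*Keywords*: Bayesian non-parametric inference; Coupling; Generalized gamma process; Gibbs-type prior; Number of clusters; Strong approximation

## 1. Introduction

The clusters of a Bayesian non-parametric mixture are the groups of tied values among latent variables $X_1,X_2,\ldots$ drawn from a discrete random probability $\tilde P$. The growth of the number $K_n$ of distinct values among the first $n$ draws is therefore a main criterion for choosing a prior. Put $K_0=0$ and $D_n=K_n-K_{n-1}$, so that $D_n$ indicates whether $X_n$ opens a new cluster. For the Dirichlet process with total mass $a$, the $D_n$s are independent with means $a/(a+n-1)$. The classical limit theory for independent summands then applies directly (Korwar and Hollander, 1973). Nacu (2006) proved that no other exchangeable partition has independent indicators.

Lijoi *et al.* (2007) studied mixtures driven by the generalized gamma prior $\mathrm{GG}(\beta,\sigma)$. Their proposition 3 states that
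$$K_n/n^\sigma\to S\quad\text{almost surely},\tag{1}$$
and gives the density of the limit. The variable $S$ is the $\sigma$-diversity of Pitman (2003), whose proposition 13 yields result (1) for Gibbs-type priors with $\sigma\in(0,1)$.

The sharpest refinements of result (1) that we know of concern the two-parameter Poisson–Dirichlet process. Dolera and Favaro (2020) bounded the Kolmogorov distance between $K_n/n^\sigma$ and $S$. Bercu and Favaro (2024) proved a central limit theorem and a law of the iterated logarithm for $K_n-Sn^\sigma$. Wang (2026) obtained a functional central limit theorem which separates the fluctuations due to sampling from those due to the random weights.

The indicators have also been studied directly. Griffiths and Spanò (2007) examined the times at which the clusters of a Gibbs partition appear. Derbazi *et al.* (2023) found local Poisson limits for these times when the weights are fixed. Zito *et al.* (2023) gave up exchangeability and took independence of the $D_n$s as a modelling assumption.

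Here we show that, for a wide class of priors, the $D_n$s can be made to coincide eventually with independent trials once a single random variable is conditioned on. Every almost sure property of these trials then holds for the $D_n$s. In particular, the error $o(n^\sigma)$ that is implicit in result (1) becomes a Brownian term plus a remainder $O(\log n)$. This implies both theorems of Bercu and Favaro (2024) on the fluctuations of $K_n$, and it extends them to Lévy densities with no regular variation.

Our setting is the following. Let $(J_i)$ be the points of a Poisson process on $(0,\infty)$ with intensity $\rho(x)\,\mathrm dx$, where
$$\int_0^\infty\rho(x)\,\mathrm dx=\infty,\qquad\int_0^\infty\min(1,x)\,\rho(x)\,\mathrm dx<\infty.\tag{2}$$
Let $T=\sum_iJ_i$. Let the $Z_i$s be independent and identically distributed from a non-atomic law, independently of the $J_i$s, and suppose that
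$$X_i\mid\tilde P\overset{\text{IID}}{\sim}\tilde P,\qquad\tilde P=\sum_i\frac{J_i}{T}\,\delta_{Z_i}.\tag{3}$$
This is a homogeneous normalized random measure with independent increments (Kingman, 1975; Regazzini *et al.*, 2003).

Section 2 treats model (3) in general. Section 3 specializes to the generalized gamma prior and then finds the exact rate of the approximation for Gibbs-type priors. Section 4 comments on the scope of the results. Proofs are in Appendix A.

## 2. A general model for the appearance of new clusters

Denote the Laplace exponent of $T$ by
$$\psi(u)=\int_0^\infty(1-e^{-ux})\,\rho(x)\,\mathrm dx.$$
By condition (2), $\psi$ increases to $\infty$ and $\psi'$ decreases to 0. Let $\mathbb P_t$ be the law of $(D_n)_{n\geqslant2}$ given $T=t$. Let $\mathbb Q_t$ be the law of independent Bernoulli variables $(B_n)_{n\geqslant2}$ with means
$$q_n=\min\left\{\frac1t\,\psi'\!\left(\frac nt\right),\frac12\right\}.\tag{4}$$
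Two laws are called *equivalent* when they have the same null sets. The phrase 'almost every $t$' refers to the distribution of $T$.

**Proposition 1.** Assume condition (2). For almost every $t$, the laws $\mathbb P_t$ and $\mathbb Q_t$ are equivalent. Moreover, they have a coupling under which, almost surely, $D_n=B_n$ for all sufficiently large $n$.

The proof starts from the standard embedding of the sample in continuous time, where new clusters arrive as a Poisson process with rate $\psi'$. Versions of this device appear in Karlin (1967), Pitman (2003) and James *et al.* (2009). Two perturbations separate that process from the trials (4). One is the randomness of the mass that is still unobserved, and the other is the randomness of the sampling times. We show that both are square summable in the Hellinger sense, for every $\rho$.

For the Dirichlet process, $\psi(u)=a\log(1+u)$ and eventually $q_n=a/(t+n)$. Proposition 1 then agrees with the exact probabilities $a/(a+n-1)$, by Kakutani's theorem. The proposition also covers the Poisson–Kingman models that are obtained by reweighting the distribution of $T$, since reweighting leaves $\mathbb P_t$ unchanged.

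**Corollary 1.** Assume condition (2) and put $v_n=\sum_{i=2}^nq_i(1-q_i)$, so that $v_n\sim\psi(n/t)$. For almost every $t$, the sequence $(K_n)$ given $T=t$ can be constructed together with a standard Brownian motion $W$ in such a way that
$$K_n=\psi(n/t)+W(v_n)+O(\log v_n)\quad\text{almost surely}.\tag{5}$$
The order of the remainder is optimal: under any joint construction,
$$\limsup_{n\to\infty}\frac{|K_n-\psi(n/t)-W(v_n)|}{\log v_n}\geqslant\frac18\quad\text{almost surely}.\tag{6}$$

It follows that $\{K_n-\psi(n/T)\}/\psi(n/T)^{1/2}$ is asymptotically standard normal, both given $T$ and unconditionally. It also follows that
$$\limsup_{n\to\infty}\frac{\pm\{K_n-\psi(n/T)\}}{\{2\,\psi(n/T)\log\log\psi(n/T)\}^{1/2}}=1\quad\text{almost surely}.$$

## 3. The generalized gamma prior and other Gibbs-type priors

### 3.1. The growth of the number of clusters

The $\mathrm{GG}(\beta,\sigma)$ prior has $\rho(x)=e^{-\tau x}x^{-1-\sigma}/\Gamma(1-\sigma)$, with $\tau\geqslant0$ and $\beta=\tau^\sigma/\sigma$. Hence $\psi(u)=\{(\tau+u)^\sigma-\tau^\sigma\}/\sigma$ and
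$$\psi(n/T)=Sn^\sigma+O(1),\qquad S=T^{-\sigma}/\sigma.$$
Let $f_s$ denote the positive stable density with Laplace transform $\exp(-s\lambda^\sigma)$. A comparison of Laplace transforms shows that $S^{-1/\sigma}=\sigma^{1/\sigma}T$ has density $\exp(\beta-\beta^{1/\sigma}x)f_1(x)$. Corollary 1 therefore gives the following strengthening of proposition 3 of Lijoi *et al.* (2007).

**Corollary 2.** Under a $\mathrm{GG}(\beta,\sigma)$ prior, $S$ has density
$$\exp\{\beta-(\beta/s)^{1/\sigma}\}\,\frac{f_1(s^{-1/\sigma})}{\sigma s^{1+1/\sigma}}.\tag{7}$$
For almost every $s$, the sequence $(K_n)$ given $S=s$ can be constructed so that
$$K_n=sn^\sigma+W(v_n)+O(\log n)\quad\text{almost surely},\tag{8}$$
where $v_n\sim sn^\sigma$ is as in corollary 1. The remainder cannot be made $o(\log n)$.

### 3.2. The probability of a new cluster given the diversity

To measure how quickly independence sets in, we use the Gibbs structure. Fix $\sigma\in(0,1)$ and $s\in(0,\infty)$, and put
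$$M(a)=\int_0^1(1-y)^{a-1}f_s(y)\,\mathrm dy,\qquad V_{n,k}=\frac{(\sigma s)^k\,M(n-\sigma k)}{\Gamma(n-\sigma k)\,f_s(1)}.\tag{9}$$
Consider the normalized stable process conditioned on $S=s$. It assigns probability $V_{n,k}\prod_j(1-\sigma)_{n_j-1}$ to each partition of $\{1,\ldots,n\}$ with block sizes $n_1,\ldots,n_k$, where $(x)_j$ is the rising factorial (Pitman, 2003). We write $\mathbb P_{\sigma,s}$ for the corresponding law of $(D_n)_{n\geqslant2}$.

By a *Gibbs-type prior with index $\sigma$* we mean a mixture of these models over a distribution for $S$ on $(0,\infty)$. Gnedin and Pitman (2005) showed that this describes all infinite exchangeable Gibbs partitions with index $\sigma$ that put no mass on the two trivial partitions. Density (7) gives the $\mathrm{GG}(\beta,\sigma)$ prior, and the two-parameter Poisson–Dirichlet process is another example.

Set $\theta=(\sigma s)^{1/(1-\sigma)}$. For $a>0$, let $\phi(a)$ be the unique root in $(0,1)$ of
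$$\phi=\{\theta(1-\phi)/a\}^{1-\sigma}.\tag{10}$$

**Proposition 2.** For every $\sigma\in(0,1)$ and $s\in(0,\infty)$,
$$\mathbb P_{\sigma,s}(D_{n+1}=1\mid D_1,\ldots,D_n)=p(n-\sigma K_n),$$
where $p(a)=1-M(a+1)/M(a)$. Furthermore,
$$\left|\frac{p(a)}{\phi(a)}-1\right|\leqslant\frac2a,\qquad a>2.\tag{11}$$

Arbel and Favaro (2021) gave large sample expansions of the unconditional predictive weights. Inequality (11) concerns the conditional weights, and it holds for finite $a$ with a constant that is free of $\sigma$ and $s$.

### 3.3. The distance from independence

Let $\mathbb Q_{\sigma,s}$ be the law of independent Bernoulli variables $(B_n)_{n\geqslant2}$ with
$$\mathbb E[B_{n+1}]=b_n=(1+n/\theta)^{\sigma-1}=\sigma s\,(n+\theta)^{\sigma-1}.\tag{12}$$
As $\sigma\to0$ with $\theta$ fixed, these tend to the Dirichlet probabilities $\theta/(\theta+n)$. A superscript $(m)$ on a law denotes its restriction to the co-ordinates $n>m$. We put $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and
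$$d_m(s)=d_{\rm TV}\big(\mathbb P^{(m)}_{\sigma,s},\mathbb Q^{(m)}_{\sigma,s}\big).$$
Finally, define
$$I_\sigma=\int_0^\infty(1+x)^{-1/\sigma}\,W(x)\,\mathrm dW(x),\qquad c_\sigma=\frac{\sigma(1-\sigma)}2\,\mathbb E|I_\sigma|.$$
Itô's isometry gives $\mathbb E[I_\sigma^2]=\sigma^2/\{2(1-\sigma)(2-\sigma)\}$. Hence
$$0<c_\sigma\leqslant\sigma^2\left\{\frac{1-\sigma}{8(2-\sigma)}\right\}^{1/2}.$$

**Proposition 3.** Let $\sigma\in(0,1)$ and $s\in(0,\infty)$.

(a) The laws $\mathbb P_{\sigma,s}$ and $\mathbb Q_{\sigma,s}$ are equivalent. There is a constant $C_\sigma$, depending only on $\sigma$, such that
$$d_m(s)\leqslant C_\sigma(s\,m^{\sigma-1}+m^{-1}),\qquad m\geqslant1.$$

(b) As $m\to\infty$, $d_m(s)\sim c_\sigma\,s\,m^{\sigma-1}$.

(c) With the infimum taken over all laws $Q$ of independent Bernoulli variables indexed by $n>m$,
$$\liminf_{m\to\infty}\;m^{1-\sigma}\inf_Q d_{\rm TV}\big(\mathbb P^{(m)}_{\sigma,s},Q\big)>0.$$

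By part (a) and the proof of corollary 1, expansion (8) and its optimality hold for every Gibbs-type prior with index $\sigma\in(0,1)$ and every $s$, with $v_n=\sum_{i=1}^{n-1}b_i(1-b_i)$. The conditioning on $S$ in part (b) can also be removed.

**Corollary 3.** Let $\mathbb P$ be the law of $(D_n)_{n\geqslant2}$ under a Gibbs-type prior with index $\sigma\in(0,1)$ and $\mathbb E[S]<\infty$. Let $\mathbb Q$ be the mixture of the $\mathbb Q_{\sigma,s}$ over the distribution of $S$. There is a coupling of $\mathbb P$ and $\mathbb Q$ for which
$$\Pr(D_n\neq B_n\text{ for some }n>m)=d_{\rm TV}\big(\mathbb P^{(m)},\mathbb Q^{(m)}\big)\sim c_\sigma\,\mathbb E[S]\,m^{\sigma-1}.$$

No coupling makes the left-hand side smaller. The corollary applies to every $\mathrm{GG}(\beta,\sigma)$ prior, because density (7) is at most $e^\beta$ times the Mittag–Leffler density, which has a finite mean.

These results also locate the two-parameter model of Zito *et al.* (2023), whose independent indicators have $\mathbb E[D_{n+1}]=\alpha/(\alpha+n^{1-\sigma})$. Take $\alpha=\sigma s$. The terms of Kakutani's series comparing these means with expression (12) have exact order $n^{3\sigma-3}$. That model is therefore equivalent to $\mathbb P_{\sigma,s}$ when $0<\sigma<\frac23$, and singular with respect to it when $\frac23\leqslant\sigma<1$.

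## 4. Concluding remarks

Exact independence of the indicators characterizes the Dirichlet process. Eventual agreement with conditionally independent trials, in contrast, is shared by all priors (3) that satisfy condition (2). For Gibbs-type priors with $\sigma\in(0,1)$, the index governs both the growth of $K_n$ and the rate at which the remaining dependence vanishes.

The results describe the prior, and make no claim about the posterior of $K_n$ given data from a mixture. They do not separate the two sources of fluctuation that Wang (2026) distinguished. The existence of the density $\rho$ is used in the proof of proposition 1, and we have obtained a rate only in the Gibbs case.

## Appendix A

### A.1. Preliminary results

We use the following known facts.

(F1) (Kakutani, 1948.) Consider two products of Bernoulli laws with means $q_n,q_n'\in(0,1)$ that are eventually at most $\frac12$. They are equivalent if $\sum_n(\sqrt{q_n}-\sqrt{q_n'})^2<\infty$, and singular otherwise.

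(F2) (Liese, 1975; Takahashi, 1990.) Write $\mathrm{Po}(\lambda)$ for the law of a Poisson process on $[0,\infty)$ with locally integrable rate $\lambda$. If $\lambda_2>0$ and $\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2<\infty$, then $\mathrm{Po}(\lambda_1)\ll\mathrm{Po}(\lambda_2)$.

(F3) (Goldstein, 1979; Thorisson, 2000.) Any two laws $P$ and $Q$ of binary sequences have a coupling under which, for all $m$ simultaneously, the probability of a disagreement after index $m$ equals $d_{\rm TV}(P^{(m)},Q^{(m)})$.

(F4) (Sakhanenko, 1984.) Take finitely many independent centred variables that are bounded by 1 and have total variance $V$. They can be coupled with independent centred normal variables with the same variances so that the largest absolute difference $\Lambda$ between partial sums satisfies $\mathbb E[e^{c\Lambda}]\leqslant1+\sqrt V$. Here $c>0$ is an absolute constant.

(F5) (Burkholder, 1973.) Suppose that a martingale starts at 0, has increments bounded by 1, and has conditional variances whose sum is at most a constant $V$. Then its $L^4$-norm is at most an absolute constant times $(1+V)^{1/2}$.

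The next lemma turns absolute continuity into equivalence. Its middle step is a case of the zero–one law for exchangeable events of Aldous and Pitman (1979), which we prove directly.

**Lemma 1.** Let $P$ be the law of $(D_n)_{n\geqslant2}$ for a sample from a random discrete distribution that almost surely has infinitely many atoms. Let $Q$ be a product of Bernoulli laws with means $q_n\in(0,1)$ and $\sum_nq_n(1-q_n)=\infty$. If $P\ll Q$, then $Q\ll P$, and there is a coupling under which the two sequences eventually agree almost surely.

*Proof.* Fix a word $d=(d_2,\ldots,d_n)$ and put $k=1+\sum_id_i$. Conditioning on the discrete distribution gives
$$P\{(D_2,\ldots,D_n)=d,\ (D_i)_{i>n}\in E\}=\mathbb E\Big[\sum_{|A|=k}w(d,A)\,P_A(E)\Big].$$
The sum is over sets $A$ of $k$ atoms. The factor $w(d,A)$ is the probability that the first $n$ draws have pattern $d$ and visit exactly $A$, and $P_A$ is the law of the later indicators once $A$ has been visited. Every $w(d,A)$ is positive. Whether the left-hand side vanishes therefore depends on $d$ only through $k$.

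Let $H=\{\mathrm dP/\mathrm dQ>0\}$. By the previous paragraph, the sections of $H$ at two words with the same $n$ and $k$ agree up to a $Q^{(n)}$-null set. Thus $Q(H\mid D_2,\ldots,D_n)=h_n(K_n)$ for some function $h_n$ with values in $[0,1]$.

For $N>n$ we have $h_n(k)=\mathbb E_Q[h_N(k+Y)]$, where $Y=\sum_{n<i\leqslant N}D_i$. A sum of independent Bernoulli variables is unimodal. The total variation distance between the laws of $Y$ and $Y+1$ is therefore $\max_jQ(Y=j)$, and this tends to 0 as $N\to\infty$ by the central limit theorem. Hence $h_n$ is constant, and equal to $Q(H)$. Lévy's zero–one law gives $Q(H)\in\{0,1\}$. Since $P(H)=1$, we conclude that $Q(H)=1$, i.e. $Q\ll P$.

Finally, $\mathrm dP^{(m)}/\mathrm dQ^{(m)}$ is a reverse martingale under $Q$. By Kolmogorov's zero–one law it converges to 1 in $L^1$. Fact (F3) supplies the coupling. $\square$

### A.2. Proof of proposition 1

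*Step 1: continuous time.* Given the $J_i$s, run independent Poisson processes with rates $J_i$. The labels of the successive points of their superposition are a sample from the weights $J_i/T$. Let $N^1$ consist of the first point of each process and let $N^0$ consist of all the other points. Then $D_n$ can be realized as the indicator that the $n$th point of $N^0\cup N^1$ belongs to $N^1$.

Let $E_i$ be the first point of process $i$. By the marking theorem, the pairs $(E_i,J_i)$ form a Poisson process with intensity $xe^{-ux}\rho(x)\,\mathrm du\,\mathrm dx$. In particular, $N^1$ has law $\mathrm{Po}(\psi')$. Relabel the pairs so that $E_1<E_2<\cdots$. Given these times, the $J_i$s are independent and have Lebesgue densities.

Put $\omega=\{(E_i)_{i\geqslant1},(J_i)_{i\geqslant2}\}$. Given $\omega$, the total mass $T$ is a translate of $J_1$ and so has a density. Writing $\mathcal L$ for a law, we obtain
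$$\mathcal L(T,\omega)\ll\mathrm dt\otimes\mathcal L(\omega).\tag{13}$$

*Step 2: the unobserved mass.* Let $R(u)=\sum_{i:E_i\geqslant u}J_i$. Given all the pairs, $N^0$ is a Poisson process with rate
$$A(u)=\sum_{i:E_i<u}J_i=\{T-R(u)\}\,\mathbb I(u>E_1).$$
Campbell's formulae give $\mathbb E[R(u)]=\psi'(u)$ and $\operatorname{var}\{R(u)\}=-\psi''(u)$. Consequently
$$\mathbb E\int_1^\infty\{R(u)-\psi'(u)\}^2\,\mathrm du=\psi'(1)<\infty.\tag{14}$$

Define $\chi_t(u)=\min\{\psi'(u)/t,\frac12\}$ and $\lambda_t=t(1-\chi_t)$. Both $A$ and $\lambda_T$ are bounded by $T$, and $\lambda_T\geqslant T/2$. For all sufficiently large $u$ we have $A(u)-\lambda_T(u)=\psi'(u)-R(u)$. By equation (14), almost surely,
$$\int_0^\infty(\sqrt A-\sqrt{\lambda_T})^2\leqslant\frac2T\int_0^\infty(A-\lambda_T)^2<\infty.$$
Hence $\mathrm{Po}(A)\ll\mathrm{Po}(\lambda_T)$ almost surely, by (F2). Combining this with expression (13) and then discarding the jump sizes yields
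$$\mathcal L(T,N^1,N^0)\ll\mathrm dt\otimes\mathrm{Po}(\psi')\otimes\mathrm{Po}(\lambda_t).$$
The positive rates $\psi'$ and $t\chi_t$ differ only on a bounded interval, on which both are integrable. A second use of (F2) gives
$$\mathcal L(T,N^1,N^0)\ll\mathrm dt\otimes\mathrm{Po}(t\chi_t)\otimes\mathrm{Po}\{t(1-\chi_t)\}.\tag{15}$$

*Step 3: the sampling times.* Fix $t$ and consider the two independent processes on the right of expression (15). Their superposition has points $\gamma_n/t$, where the $\gamma_n$s are the arrival times of a unit rate Poisson process. Given $(\gamma_n)$, the indicators are independent with means $\chi_t(\gamma_n/t)$.

Let $g=\sqrt{\psi'}$. The Cauchy–Schwarz inequality gives $(\psi'')^2\leqslant\psi'\psi'''$, so $(g')^2\leqslant\psi'''/4$. Also, $\psi'''$ is decreasing. On the event $\{\gamma_n\geqslant n/2\}$, the mean value theorem therefore yields
$$\{g(\gamma_n/t)-g(n/t)\}^2\leqslant\frac{(\gamma_n-n)^2}{4t^2}\,\psi'''(cn),\qquad c=\frac1{2t}.$$
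Now $\mathbb E[(\gamma_n-n)^2]=n$, and condition (2) gives
$$\sum_{n\geqslant1}n\,\psi'''(cn)=\int_0^\infty\frac{x^3e^{-cx}}{(1-e^{-cx})^2}\,\rho(x)\,\mathrm dx<\infty.$$
Almost surely, $\gamma_n\geqslant n/2$ for all large $n$. Since $\sqrt{\chi_t}$ is a Lipschitz function of $g$, it follows that
$$\sum_n\big\{\sqrt{\chi_t(\gamma_n/t)}-\sqrt{\chi_t(n/t)}\big\}^2<\infty\quad\text{almost surely}.$$

As $\chi_t(n/t)=q_n$, fact (F1) shows that the law of the indicators with $n\geqslant2$, given $(\gamma_n)$, is almost surely equivalent to $\mathbb Q_t$. The same then holds after integrating out $(\gamma_n)$. By expression (15),
$$\mathcal L\{T,(D_n)_{n\geqslant2}\}\ll\mathrm dt\otimes\mathbb Q_t.$$
Disintegration gives $\mathbb P_t\ll\mathbb Q_t$ for almost every $t$.

Since $\psi'$ decreases to 0, comparison with an integral shows that
$$\sum_{i=2}^nq_i=\psi(n/t)+O(1)\to\infty.\tag{16}$$
Lemma 1 now applies and completes the proof. $\square$

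### A.3. Proof of corollary 1

Equation (16) and $q_n\to0$ imply that $v_n\sim\psi(n/t)$. Under the coupling of proposition 1, $K_n-\sum_{i=2}^nB_i$ is eventually constant. It therefore suffices to approximate the sums $\sum_{i=2}^n(B_i-q_i)$ and to join the two couplings along $(B_n)$.

Apply (F4) independently on the blocks $\{n:2^{2^{j-1}}<v_n\leqslant2^{2^j}\}$, $j\geqslant1$, and treat the finitely many earlier indices arbitrarily. By Markov's inequality and the Borel–Cantelli lemma, the largest error within block $j$ is almost surely $O(2^j)$. For $n$ in block $j$, the accumulated error is then $O(2^j)=O(\log v_n)$. The Gaussian partial sums can be written as $W(v_n)$, which proves equation (5).

For inequality (6), let $e_n=K_n-\psi(n/t)-W(v_n)$ and $n_j=\min\{n:v_n\geqslant\frac14j\log j\}$. Between $n_j$ and $n_{j+1}$, both $v_n$ and $\psi(n/t)$ increase by $\{\frac14+o(1)\}\log j$. The events
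$$\{W(v_{n_{j+1}})-W(v_{n_j})\leqslant-\tfrac12\log j\}$$
are independent and have probabilities $j^{-1/2+o(1)}$. Hence infinitely many of them occur. On each of them $e_{n_{j+1}}-e_{n_j}\geqslant\{\frac14-o(1)\}\log j$, because $K_n$ is non-decreasing. Since $\log v_{n_j}\sim\log j$, inequality (6) follows. $\square$

### A.4. Proof of proposition 2

Taking Laplace transforms verifies the identity
$$y\,f_s(y)=\frac{\sigma s}{\Gamma(1-\sigma)}\int_0^yz^{-\sigma}f_s(y-z)\,\mathrm dz.$$
Multiply by $(1-y)^{a-1}$ and integrate over $(0,1)$. The left-hand side becomes $M(a)-M(a+1)$, and a beta integral evaluates the right-hand side. For all $a>0$ this gives
$$p(a)=\theta^{1-\sigma}\,\frac{\Gamma(a)}{\Gamma(a+1-\sigma)}\,\frac{M(a+1-\sigma)}{M(a)}.\tag{17}$$
At $a=n-\sigma k$, expression (17) equals $V_{n+1,k+1}/V_{n,k}$. This ratio is the probability of a new cluster given any partition of $\{1,\ldots,n\}$ with $k$ blocks, so the first assertion holds.

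Both $M$ and $\Gamma$ are log-convex. For $a>1$, compare the slopes of their logarithms on $[a-1,a]$, $[a,a+1-\sigma]$ and $[a,a+1]$. We obtain
$$\{1-p(a-1)\}^{1-\sigma}\leqslant\frac{M(a+1-\sigma)}{M(a)}\leqslant\{1-p(a)\}^{1-\sigma},$$
$$(a-1)^{1-\sigma}\leqslant\frac{\Gamma(a+1-\sigma)}{\Gamma(a)}\leqslant a^{1-\sigma}.$$
Substitution in equation (17) gives
$$\left[\frac{\theta\{1-p(a-1)\}}a\right]^{1-\sigma}\leqslant p(a)\leqslant\left[\frac{\theta\{1-p(a)\}}{a-1}\right]^{1-\sigma}.\tag{18}$$

The function $x/(1-x)^{1-\sigma}$ is increasing on $(0,1)$. Hence $\phi$ is decreasing, and the upper bound in expression (18) implies that $p(a)\leqslant\phi(a-1)$ for $a>1$. For $a>2$, the lower bound and equation (10) then give
$$p(a)\geqslant\phi(a-2)\,(1-2/a)^{1-\sigma}\geqslant\phi(a)\,(1-2/a).$$
In the other direction, $1-\phi(a-1)\leqslant1-\phi(a)$, so that
$$p(a)\leqslant\phi(a-1)\leqslant\phi(a)\{a/(a-1)\}^{1-\sigma}\leqslant\phi(a)\,(1+2/a).\qquad\square$$

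### A.5. Proof of proposition 3

In steps 1–3, the constants $C$ and those implied by $O(\cdot)$ depend only on $\sigma$. From step 4 on they may also depend on $s$. Put
$$\kappa_n=\int_0^n(1+x/\theta)^{\sigma-1}\,\mathrm dx=s\{(n+\theta)^\sigma-\theta^\sigma\},$$
$$\Delta_n=K_n-\kappa_n,\qquad p_n=p(n-\sigma K_n),\qquad\varepsilon_n=p_n/b_n-1.$$
We have $\kappa_n\leqslant\min(n,sn^\sigma)$, $|\Delta_n|\leqslant n$ and $b_n\leqslant\sigma s\,n^{\sigma-1}$.

*Step 1: expansion of $\varepsilon_n$.* Let $u(a)=a/\{1-\phi(a)\}$. Equation (10) says that $\phi=(\theta/u)^{1-\sigma}$ and $a=u-\theta^{1-\sigma}u^\sigma$. Hence $u(0+)=\theta$ and $u'=1/(1-\sigma\phi)$, which lies between 1 and $1/(1-\sigma)$. It follows that $u(a)\geqslant a+\theta$ and
$$\phi'=-\frac{(1-\sigma)\phi}{u(1-\sigma\phi)},\qquad|\phi''|\leqslant\frac{C\phi}{u^2}.$$

At $a_n=n-\sigma\kappa_n$ we have $u(a_n)=n+\theta$ and $\phi(a_n)=b_n$. Both $a_n$ and $n-\sigma K_n=a_n-\sigma\Delta_n$ are at least $(1-\sigma)n$. Between these two points, therefore, $u\geqslant(1-\sigma)(n+\theta)$ and $\phi\leqslant Cb_n$. For $n>2/(1-\sigma)$, inequality (11) and Taylor's formula give
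$$|\varepsilon_n|\leqslant C\left(\frac1n+\frac{|\Delta_n|}{n+\theta}\right),\tag{19}$$
$$\varepsilon_n=\frac{\sigma(1-\sigma)\Delta_n}{(n+\theta)(1-\sigma b_n)}+O\left(\frac1n+\frac{\Delta_n^2}{n^2}\right).\tag{20}$$

For $n\leqslant2/(1-\sigma)$, equation (17) and the monotonicity of $M$ give $p_n\leqslant\min(1,C\theta^{1-\sigma})\leqslant Cb_n$. So both estimates hold for all $n\geqslant1$ and all values $1\leqslant K_n\leqslant n$. In particular, $|\varepsilon_n|\leqslant C$.

*Step 2: moments of $\Delta_n$.* Since $b_i$ decreases in $i$ and is at most 1,
$$\Delta_n=\sum_{i=1}^{n-1}(D_{i+1}-p_i)+\sum_{i=1}^{n-1}b_i\varepsilon_i+\zeta_n,\tag{21}$$
where $\zeta_n$ is deterministic and $|\zeta_n|\leqslant2$. Under $\mathbb P_{\sigma,s}$, the first sum is a martingale whose conditional variances add up to at most $C\kappa_n$. The Cauchy–Schwarz inequality gives $\sum_{i=1}^{n-1}b_i/i\leqslant C\kappa_n^{1/2}$. By (F5) and inequality (19),
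$$\|\Delta_n\|_4\leqslant C(1+\kappa_n)^{1/2}+C\sum_{i=1}^{n-1}\frac{b_i}{i+\theta}\,\|\Delta_i\|_4.$$
Comparison with an integral shows that $\sum_{i\geqslant1}b_i/(i+\theta)\leqslant1/(1-\sigma)$. The discrete Gronwall inequality then yields
$$\|\Delta_n\|_4\leqslant C(1+sn^\sigma)^{1/2},\qquad\mathbb E[\varepsilon_n^2]\leqslant C(1+sn^\sigma)/n^2.\tag{22}$$

*Step 3: part (a).* If $b_m>\frac12$, then $\sigma s\,m^{\sigma-1}>\frac12$ and the stated bound is trivial. Suppose that $b_m\leqslant\frac12$. Let $\mathbb P^*$ be the law of $\{K_m,(D_n)_{n>m}\}$ under $\mathbb P_{\sigma,s}$, and let $\mathbb Q^*=\mathcal L(K_m)\otimes\mathbb Q^{(m)}_{\sigma,s}$.

The relative entropy of a Bernoulli law with mean $p$ with respect to one with mean $b$ is at most $(p-b)^2/\{b(1-b)\}$. By the chain rule and expression (22),
$$\mathrm{KL}(\mathbb P^*\|\mathbb Q^*)\leqslant\sum_{n\geqslant m}\frac{b_n\,\mathbb E[\varepsilon_n^2]}{1-b_n}\leqslant C(s\,m^{\sigma-2}+s^2m^{2\sigma-2})\leqslant C(s\,m^{\sigma-1}+m^{-1})^2.$$
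Pinsker's inequality gives the bound on $d_m(s)$. The same series started at $n=1$ is finite, so $\mathbb P_{\sigma,s}\ll\mathbb Q_{\sigma,s}$. Equivalence follows from lemma 1.

*Step 4: linearizing the likelihood ratio.* Let $\delta=m^{\sigma-1}$, with $m$ so large that $b_m\leqslant\frac12$. Expectations are now taken under $\mathbb Q^*$, with $K_n=K_m+\sum_{m<i\leqslant n}D_i$. For $n\geqslant m$, put
$$U_n=\sum_{i=m}^{n-1}(D_{i+1}-b_i),\qquad\xi_n=\frac{D_{n+1}-b_n}{1-b_n},$$
$$L_n=\prod_{i=m}^{n-1}(1+\varepsilon_i\xi_i),\qquad G_n=\sum_{i=m}^{n-1}\varepsilon_i\xi_i.$$
We have $|\Delta_n-\Delta_m-U_n|\leqslant1$. By (F5), bounds (22) therefore also hold under $\mathbb Q^*$. In particular, the martingale $G_n$ converges in $L^2$ and $\|G_\infty\|_2\leqslant C\delta$. The martingale $L_n$ is the likelihood ratio up to time $n$. By step 3 it converges in $L^1$ to $L_\infty=\mathrm d\mathbb P^*/\mathrm d\mathbb Q^*$.

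Let $N=\inf\{n\geqslant m:|L_n-1|>\delta^{1/3}\}$, which may be infinite. Then $L_i\leqslant2$ for $i<N$, and $L_N\leqslant C$ because $|\varepsilon_i\xi_i|\leqslant C$. We have $L_N-1=\sum_{m\leqslant i<N}L_i\varepsilon_i\xi_i$. Orthogonality of martingale increments gives
$$\|L_N-1\|_2\leqslant C\delta,\qquad\|L_N-1-G_N\|_2\leqslant C\delta^{4/3}.$$
By Chebyshev's inequality, $\mathbb Q^*(N<\infty)\leqslant C\delta^{4/3}$. Optional stopping and the Cauchy–Schwarz inequality now yield
$$\mathbb E|L_\infty-L_N|\leqslant2\,\mathbb E[L_N\,\mathbb I(N<\infty)]\leqslant C\delta^{4/3},$$
$$\mathbb E|G_\infty-G_N|\leqslant\|G_\infty\|_2\,\mathbb Q^*(N<\infty)^{1/2}\leqslant C\delta^{5/3}.$$
Altogether,
$$\mathbb E|L_\infty-1-G_\infty|=o(\delta).\tag{23}$$

*Step 5: integrating out $K_m$.* By expressions (20) and (22),
$$\varepsilon_n=\sigma(1-\sigma)\,\frac{\Delta_m+U_n}n+r_n,$$
where, with $C$ independent of $m$,
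$$\|r_n\|_2\leqslant C(n^{-1}+n^{3\sigma/2-2}+n^{\sigma-2})=o(n^{\sigma/2-1}).$$
Thus $\|\sum_{n\geqslant m}r_n\xi_n\|_2=o(\delta)$.

The density $\ell_m$ of $\mathbb P^{(m)}_{\sigma,s}$ with respect to $\mathbb Q^{(m)}_{\sigma,s}$ is the conditional expectation of $L_\infty$ given $(D_n)_{n>m}$. This conditioning turns $\Delta_m\sum_{n\geqslant m}\xi_n/n$ into $\mathbb E[\Delta_m]\sum_{n\geqslant m}\xi_n/n$. The series has $L^2$-norm $O(m^{\sigma/2-1})$. Also, expressions (21) and (22) give
$$|\mathbb E[\Delta_m]|\leqslant2+C\sum_{i=1}^{m-1}i^{3\sigma/2-2}=o(m^{\sigma/2}).$$
This term is therefore $o(\delta)$ in $L^2$. In the remaining term, replacing $\xi_n$ by $D_{n+1}-b_n$ costs $O(b_m\delta)$ in $L^2$. Conditional expectation contracts the $L^1$-norm, so equation (23) implies that
$$\mathbb E|\ell_m-1-\sigma(1-\sigma)H_m|=o(\delta),\qquad H_m=\sum_{n\geqslant m}\frac{U_n(U_{n+1}-U_n)}n.\tag{24}$$

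*Step 6: part (b).* Put $x_n=(n/m)^\sigma-1$ and $h(x)=(1+x)^{-1/\sigma}$. Define $w_m(x)=U_n/(sm^\sigma)^{1/2}$ for $x_n\leqslant x<x_{n+1}$. Then
$$\frac{H_m}{s\delta}=\sum_{n\geqslant m}h(x_n)\,w_m(x_n)\{w_m(x_{n+1})-w_m(x_n)\}.$$
The jumps of $w_m$ are independent, centred and bounded by $(sm^\sigma)^{-1/2}$. Their variances are $(x_{n+1}-x_n)\{1+o(1)\}$, uniformly in $n\geqslant m$, and $x_{n+1}-x_n\leqslant\sigma/m$. By Lindeberg's theorem, the finite dimensional distributions of $w_m$ converge to those of $W$.

For an integer $r$, let
$$I^{(r)}(w)=\sum_{j=0}^{r^2-1}h(j/r)\,w(j/r)\,[w\{(j+1)/r\}-w(j/r)].$$
Then $I^{(r)}(w_m)$ converges in distribution to $I^{(r)}(W)$. We have $\int_0^\infty x\,h(x)^2\,\mathrm dx<\infty$. Orthogonality of martingale increments and convergence of Riemann sums therefore give
$$\lim_{m\to\infty}\big\|H_m/(s\delta)-I^{(r)}(w_m)\big\|_2=\big\|I_\sigma-I^{(r)}(W)\big\|_2,$$
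and the right-hand side tends to 0 as $r\to\infty$. Consequently, in distribution,
$$\big(H_m/(s\delta),\,w_m(1),\,w_m(2)\big)\to\big(I_\sigma,\,W(1),\,W(2)\big).\tag{25}$$
The first co-ordinate is bounded in $L^2$, so $\mathbb E|H_m|\sim s\delta\,\mathbb E|I_\sigma|$. Since $d_m(s)=\frac12\mathbb E|\ell_m-1|$, part (b) follows from expression (24).

*Step 7: part (c).* Let $F_1$ and $F_2$ be the signs of $w_m(1)$ and $w_m(2)-w_m(1)$, each centred under $\mathbb Q^{(m)}_{\sigma,s}$. They are bounded by 2 and depend on disjoint sets of co-ordinates. They are thus uncorrelated under every product law.

Under $\mathbb P^{(m)}_{\sigma,s}$ their means are $O(\delta)$, by part (a). By expressions (24) and (25), their covariance under this law, divided by $\sigma(1-\sigma)s\delta$, converges to
$$\mathbb E\big[I_\sigma\operatorname{sgn}\{W(1)\}\operatorname{sgn}\{W(2)-W(1)\}\big].$$
Split $I_\sigma$ at $x=1$ and $x=2$, and write $W(x)=W(1)+\{W(x)-W(1)\}$ on $[1,2]$. By independence of increments, only the term $W(1)\int_1^2h\,\mathrm dW$ contributes. The limit is therefore $(2/\pi)\int_1^2h(x)\,\mathrm dx>0$.

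The covariances of $F_1$ and $F_2$ under two laws differ by at most 24 times the total variation distance between the laws. This proves part (c). $\square$

### A.6. Proof of corollary 3

Under $\mathbb Q_{\sigma,s}$, the strong law of large numbers gives $n^{-\sigma}\sum_{m<i\leqslant n}B_i\to s$ almost surely. By equivalence, the same holds for the $D_i$s under $\mathbb P_{\sigma,s}$. Thus $S$ is the same measurable function of the co-ordinates after $m$ in both mixtures, and adjoining it does not change their total variation distance.

The two joint laws have the same marginal for $S$. Hence $d_{\rm TV}(\mathbb P^{(m)},\mathbb Q^{(m)})=\mathbb E[d_m(S)]$. Proposition 3(a) gives $m^{1-\sigma}d_m(S)\leqslant C_\sigma(S+1)$. Part (b) and dominated convergence yield the asymptotic formula, and (F3) provides the coupling. $\square$
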